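\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb E}
\newcommand{\Sp}{\mathbb S}
\newcommand{\B}{\mathcal B}
\newcommand{\N}{\mathcal N}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\dist}{\operatorname{dist}}

\title{How the tangent kernel of a trained shallow net learns\\ linear invariants and can outperform the net}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Neural Tangent Kernel (NTK) frozen after training has been observed to beat the initial NTK, and sometimes the trained network itself. We prove both effects for one-hidden layer networks of paired ReLUs. The task is noisy regression on the sphere $\Sp^d$, with a Gaussian random teacher of smoothness $s\le1$ that varies in $k$ of the $d$ dimensions. The frozen kernel is refitted on $n$ fresh examples of an independent task with the same invariants or, if $k=1$, of the original task. Our main theorem makes no reference to the training dynamics. It bounds the learning curve of the NTK of any nearly balanced network in terms of that network's test error, weight norm and compression factor. For $s>1/2$, it identifies the weight norm below which accuracy alone forces the NTK to beat every isotropic kernel by a power of $n$. We then consider global minimizers of the loss with weight decay on $p$ examples. For $s>1/2$ and $n$ up to an explicit power of $p$, a suitable weight decay yields a kernel with the optimal exponent $2s/(2s+k)$. Finally, if $2s(d+3)>3(k+3)$, then already at $n=p$ a suitable weight decay yields a kernel that beats the network at every weight decay by a power of $p$.
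\end{abstract}

\section{Introduction and related works}

The test error of a learning algorithm often decays as a power $p^{-\beta}$ of the number of examples. For a rough target in dimension $d$, an isotropic kernel has $\beta=O(1/d)$, even when the target ignores most directions of input space. A wide network in the lazy regime is such a kernel method \cite{jacot,lazy}. In the feature regime the weights move, and the NTK moves with them.

Paccolat, Petrini, Geiger, Tyloo and Wyart \cite{source} studied this evolution for labels with linear invariants. They argued that training compresses the uninformative directions by a large factor $\Lambda$. They also froze the NTK at the end of training and refitted it on new data. This kernel was far better than the initial one. On their largest training sets it was better than the network too, both on a stripe model and on MNIST. They asked which conditions on the data guarantee that the NTK improves.

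Following the training dynamics to answer this question seems very hard. We show that one can avoid it. A rough target can only be fitted by placing neurons throughout the informative subspace, so the test error of a network constrains its kernel.

\subsection{Our contribution}

We study noisy regression of a Gaussian teacher of smoothness $s\le1$, with $k$ informative and $d-k$ uninformative dimensions. The frozen kernel is refitted on an independent task with the same invariants. For $k=1$, the counterpart of the stripe model, it may also be refitted on the original task.

In Section~\ref{sec:any} we bound the learning curve of the NTK of an arbitrary nearly balanced network (Theorem~\ref{thm:any}). For $s>1/2$ this has two consequences.

(i) If the network has nearly the smallest weight norm compatible with its accuracy, its kernel has
\[
\beta\ \ge\ \frac{2s}{2s+k+\frac{d-k}{d+1}}
\]
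down to the error of the network. All the uninformative directions together cost less than one dimension.

(ii) A polynomial gain over all isotropic kernels persists up to an explicit weight norm, whose exponent is sharp.

In Section~\ref{sec:wd} we treat global minimizers of the loss with weight decay on $p$ examples.

(iii) For $s>1/2$, a suitable weight decay gives a kernel with the optimal exponent $2s/(2s+k)$, as long as it is refitted on at most $p^{(2s+k)/(2s+k+7)}$ examples (Theorem~\ref{thm:opt}).

(iv) If $2s(d+3)>3(k+3)$, a suitable weight decay gives a kernel which, refitted on $p$ examples, has a strictly larger exponent than the optimally tuned network (Theorem~\ref{thm:beat}).

\subsection{Related works}

The frozen kernel, also called the after kernel, has been studied empirically in \cite{source,fort,long,vyas}. In some settings the trained network equals the kernel machine of its final NTK on the \emph{same} data \cite{lyu,silent}. Such identities give no learning curve on new data. Guarantees for learned features exist after one gradient step followed by retraining of the last layer, including transfer between polynomial tasks \cite{damian,ba}; see also \cite{lobo}. These concern the dependence on $d$, whereas we study the exponent $\beta$ at fixed $d$. Compression under weight decay is proved for online stochastic gradient descent in \cite{mousavi}. We know of no earlier proof that the frozen NTK has a larger exponent than the optimally tuned network.

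Upper bounds for shallow networks with a penalized norm go back to Bach \cite{bach} and were sharpened in \cite{parhi,yang}. This penalty is known to be suboptimal for parities \cite{ardeshir}. We derive the exponent of the network only as a benchmark. Our data model adds uninformative directions to that of Petrini et al.\ \cite{petrini}.

We borrow several tools. Lower bounds through the spherical harmonic multipliers of the cosine transform originate in the theory of zonoids \cite{blm}. The localized functions of Section~\ref{sec:bias} are a variant of ridgelets \cite{candes}. The view of a weight perturbation as a transport of neurons is that of \cite{chizat}.

\section{General considerations on data and kernels}

\subsection{Linear invariant data}

Fix $d\ge3$, $1\le k\le d$ and $0<s\le1$, and put
\[
a=\frac{k+3}{2},\qquad b=\frac{d+3}{2}.
\]
The input $x=(x_\parallel,x_\perp)\in\mathbb R^{k+1}\times\mathbb R^{d-k}$ is uniform on $\Sp^d$. One informative coordinate plays the role of a bias. We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and scalar product of $L^2(\Sp^d)$, and $\Sp^k=\{x_\perp=0\}$ for the informative sphere. The teacher is
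\[
f^*(x)=|x_\parallel|\,g\Big(\frac{x_\parallel}{|x_\parallel|}\Big),\qquad
g=\sum_{\ell\ \mathrm{even}}(1+\ell)^{-s-k/2}\sum_m\xi_{\ell m}Y_{\ell m},
\]
where the $Y_{\ell m}$ are orthonormal spherical harmonics on $\Sp^k$ and the $\xi_{\ell m}$ are independent standard Gaussians. By Kolmogorov's criterion, $g$ is almost surely H\"older of every order below $s$. Labels are function values plus independent standard Gaussian noise $\zeta$. The test error is the squared $L^2$ distance to the noiseless function.

A task $\tilde f$ is \emph{admissible} in either of two cases:
\begin{itemize}
\item $\tilde f$ is a copy of $f^*$, independent of $f^*$ and of the network, with the same informative subspace;
\item $k=1$ and $\tilde f=f^*$.
\end{itemize}

\subsection{Learning algorithms}

The teacher is even, so we let ReLUs come in antipodal pairs, $|t|=t_++(-t)_+$. The network and its NTK are
\[
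f(x)=\sum_j\alpha_j|\omega_j\cdot x|,\qquad
\Theta(x,x')=\sum_j|\omega_j\cdot x|\,|\omega_j\cdot x'|+\sum_j\alpha_j^2\,\phi_{\theta_j}(x)\cdot\phi_{\theta_j}(x'),
\]
where $\theta_j=\omega_j/|\omega_j|$ and $\phi_\theta(x)=\sgn(\theta\cdot x)\,x$. Neurons with $\omega_j=0$ are discarded, and at infinite width the sums are integrals. Given $n$ fresh examples of an admissible task, the \emph{frozen kernel} with ridge $\gamma$ returns
\[
\hat G=\arg\min_G\ \frac1n\sum_{i=1}^n\big(y_i-G(x_i)\big)^2+\gamma\|G\|_\Theta^2 ,
\]
where $\|\cdot\|_\Theta$ is the RKHS norm. Its expected test error $\epsilon(n)=\E\|\hat G-\tilde f\|^2$ is computed with $f^*$ and the network held fixed.

\subsection{Norm, imbalance and amplification factor}

We summarize the weights by
\[
M=\sum_j(\alpha_j^2+|\omega_j|^2),\qquad
D=\sum_j(|\omega_j|^2-\alpha_j^2)_+,\qquad
\frac1{\Lambda^2}=\frac1M\sum_j(\alpha_j^2+|\omega_j|^2)\,|\theta_{j,\perp}|^2 .
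\]
Gradient flow conserves each $|\omega_j|^2-\alpha_j^2$, so the imbalance $D$ stays small if the initialization is small. We always have $\Lambda\ge1$. For balanced networks, a large $\Lambda$ agrees up to a constant with the amplification factor of \cite{source}. We also use the measure $\nu=\sum_j\alpha_j^2\delta_{\theta_j}$.

\subsection{Notation and harmonic analysis}

In the proofs we fix a small $\delta>0$. The symbol $\lesssim$ hides a constant depending on $d,k,s,\delta$ and the teacher. The symbol $\lessapprox$ also hides a factor $R^{C\delta}$, where $R$ is the frequency under consideration and $C$ depends only on $d,k,s$.

Let $T\mu(x)=\int|\theta\cdot x|\,d\mu(\theta)$, and let $\|f\|_F$ be the smallest total variation of a measure with $T\mu=f$. On $\Sp^m$, the operator $T$ multiplies the harmonics of even degree $\ell$ by
\[
\pm c_m\,\Gamma\big(\tfrac{\ell-1}2\big)\big/\Gamma\big(\tfrac{\ell+m+2}2\big),
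\]
which has modulus $\asymp(1+\ell)^{-(m+3)/2}$ \cite{blm,bach}. Hence $\|V\|_F\le\|T^{-1}V\|\asymp\|V\|_{H^b}$ for even $V$ on $\Sp^d$. Also $f^*=T\mu^*$, where $\mu^*$ is a Gaussian distribution carried by $\Sp^k$, and for smooth even $V$
\begin{equation}\label{eq:var}
\langle f^*,T^{-1}V\rangle=\mu^*(V),\qquad \operatorname{Var}\mu^*(V)\asymp\|V\|^2_{H^{3/2-s}(\Sp^k)}.
\end{equation}
Let $f_R$ be the teacher with $g$ truncated at degree $R$. Second moments and the Borel--Cantelli lemma along dyadic $R$ give, almost surely,
\begin{equation}\label{eq:trunc}
\|f^*-f_R\|\lessapprox R^{-s},\qquad \|f_R\|_F\lessapprox R^{a-s}.
\end{equation}

We identify antipodal points, and $\dist$ is the angle modulo this identification. A \emph{cell} of $\Sp^m$ is the radial projection of a dyadic subcube of a face $\{x_i=1\}$ of $[-1,1]^{m+1}$. A cell $I$ of generation $j\ge0$ has size $r_I=2^{-j}$, centre $u_I$, diameter $\asymp r_I$ and measure $\asymp r_I^m$.

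A \emph{bump} of radius $r$ is a smooth even function supported in a ball of radius $r$, whose derivatives of order $j$ are $O(r^{-j})$. For bumps $V_i$ of radius $r$ on $\Sp^d$ with bounded overlap, interpolation between integer Sobolev norms gives
\begin{equation}\label{eq:bump}
\Big\|\sum_ic_iV_i\Big\|_{H^b}\lesssim r^{-3/2}\Big(\sum_ic_i^2\Big)^{1/2}.
\end{equation}

Finally, let $\chi$ be smooth, supported in $[0,2]$ and constant near $0$. For every $j$, the multiplier $\chi(\ell/L)$ on $\Sp^d$ has a kernel bounded by
\begin{equation}\label{eq:loc}
C_jL^d(1+L\dist)^{-j},
\end{equation}
where $C_j$ depends on finitely many derivatives of $\chi$ \cite{npw}. In particular it is bounded on $L^1$, uniformly in $L$.

\subsection{Lazy regime and optimal rate}

The following benchmarks are proved in Appendix~\ref{app:base}.

\begin{proposition}\label{prop:base}
In (a) and (b) the error is averaged over the teacher and $n$ examples.
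\begin{itemize}
\item[(a)] Every estimator has error at least $c\,n^{-2s/(2s+k)}$, even if it knows the informative subspace.
\item[(b)] Ridge regression with any deterministic rotation-invariant kernel and ridge has error at least $c\,n^{-2s/(2s+d)}$.
\item[(c)] Almost surely, there are infinite-width networks with $D=0$, $\|f-f^*\|\le R^{-s+o(1)}$ and $M\le R^{a-s+d-k+o(1)}$ as $R\to\infty$, whose NTK is rotation invariant.
\end{itemize}
\end{proposition}

Part (b) covers the infinite-width NTK at an isotropic initialization.

\section{The kernel of an accurate network}\label{sec:any}

\subsection{Learning curves}

\begin{theorem}\label{thm:any}
For almost every teacher and every $\eta>0$ there is a constant $C$ with the following property. Let $R\ge2$, and take any network with
\[
\|f-f^*\|\le R^{-s},\qquad D\le R^{-2s}.
\]
Put $K=\max(1,M/R^{a-s})$. Let $1\le q\le R$ and $n\ge2$ satisfy $X:=Kq^{k+1}\le n/\log^2n$. Then on every admissible task, the frozen kernel with ridge $\gamma=R^{a-s}q^{-k-1}$ has
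\[
\epsilon(n)\le CR^\eta q^{-2s}+\frac{C\log n}{n}\left[X^{\fr{k}{k+1}}+\Big(\frac{X^d}{\Lambda^{d-k}}\Big)^{\frac1{d+1}}\right].
\]
\end{theorem}

By \eqref{eq:trunc} and \eqref{eq:minnorm} below, $R^{a-s+o(1)}$ is the smallest norm compatible with the accuracy $R^{-s}$. Thus $K$ measures the excess norm. Suppose that $s>1/2$ and that $n$ is a power of $R$. We read off three consequences, each up to factors $R^{o(1)}$.

\paragraph{Minimal norm}
Let $K=R^{o(1)}$, use only $\Lambda\ge1$, and put
\[
d_1=\frac{d(k+1)}{d+1}=k+\frac{d-k}{d+1}.
\]
The choice $q=n^{1/(2s+d_1)}$ gives $\epsilon(n)\le n^{-2s/(2s+d_1)}$ for $n\le R^{2s+d_1}$.

\paragraph{Minimal norm and compression}
If moreover $\Lambda$ and $R$ are both at least $q=n^{1/(2s+k)}$, then $\epsilon(n)\le n^{-2s/(2s+k)}$. For an independent task this is optimal by Proposition~\ref{prop:base}(a).

\paragraph{When the kernel must improve}
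Let $K=R^\kappa$ with $\kappa<d-k$, and take $q=R$. The kernel reaches error $R^{-2s}$ from $R^{2s+d(k+1+\kappa)/(d+1)}$ examples. This is polynomially fewer than the $R^{2s+d}$ needed by any isotropic kernel. By Proposition~\ref{prop:base}(c), the threshold $\kappa=d-k$ is sharp. If $k=d$, Proposition~\ref{prop:base}(a) shows that no kernel improves on the exponent $2s/(2s+d)$ for an independent task.

\medskip
The rest of this section proves Theorem~\ref{thm:any}. At the cost of constants, we assume that $q$ and $R$ are powers of two.

\subsection{Where the neurons must be}

For a cell $J$ of $\Sp^k$, let $B_J=\{\theta\in\Sp^d:\dist(\theta,J)\le r_J\}$. These sets have bounded overlap within each generation, and $J\subset I$ implies $B_J\subset B_I$. The next lemma says that the teacher is rough everywhere.

\begin{lemma}\label{lem:rough}
Almost surely, every cell $J$ of $\Sp^k$, of size $\rho$, has a bump $V_J$ of radius $\rho$ on $\Sp^d$, supported in $B_J$, with $\mu^*(V_J)\gtrsim\rho^{k+s-a+\delta}$.
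\end{lemma}

\begin{proof}
Fix an integer $N>(k+1)/\delta$. Take $N$ bumps of height one and radius $c_N\rho$, with disjoint supports and centres in $J$. Let $V$ be the restriction to $\Sp^k$ of a linear combination of them. Its projection on degrees at most $L$ has squared norm $\lesssim L^k\|V\|_{L^1}^2\lesssim(L\rho)^k\|V\|_{L^2}^2$. Taking $L$ a small multiple of $1/\rho$ gives $\|V\|_{H^{3/2-s}}\gtrsim\rho^{s-3/2}\|V\|_{L^2}$.

By \eqref{eq:var}, the values of $\mu^*$ on the $N$ bumps form a Gaussian vector whose covariance is at least $c\rho^{2s-3+k}=c\rho^{2(k+s-a)}$ times the identity. They are all smaller than $\rho^{k+s-a+\delta}$ in modulus with probability $O(\rho^{N\delta})$. This is summable over all cells. By Borel--Cantelli, one of the bumps, with a suitable sign, works for all but finitely many cells. For the remaining cells the values are almost surely nonzero.
\end{proof}

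Given a family $\mathcal J$ of cells of size $\rho$, put $A=|\mathcal J|\rho^k\lesssim1$ and $V=\sum_{J\in\mathcal J}V_J$. We call $h=T^{-1}V$ a \emph{probe}, and set $|h|_*=A^{1/2}\rho^{-a}$. Then
\begin{equation}\label{eq:probe}
\|V\|_\infty\lesssim1,\qquad\|h\|\lesssim|h|_*,\qquad\|h\|_F\lesssim|h|_*^2 .
\end{equation}
The second bound is \eqref{eq:bump}. For the third, note that $T^{-2}$ has a smooth symbol of order $d+3$. Decompose it dyadically and use \eqref{eq:loc}. With $\Delta$ the Laplacian,
\[
\|T^{-2}V_J\|_{L^1}\lesssim\sum_{L\ \mathrm{dyadic}}L^{d+3}\min\big(\|V_J\|_{L^1},\,L^{-4d}\|\Delta^{2d}V_J\|_{L^1}\big)\lesssim\rho^{-3}.
\]
Summing over $J$ gives $\|h\|_F\lesssim A\rho^{-2a}$.

We shall use the accuracy of the network only through its consequence
\begin{equation}\label{eq:res}
|\langle f-f^*,h\rangle|\lessapprox R^{-s}|h|_*\qquad\text{for all probes with }\rho\ge1/R .
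\end{equation}
In Section~\ref{sec:overfit} this will hold for a network whose test error is much larger than $R^{-2s}$.

\begin{lemma}\label{lem:mass}
Assume \eqref{eq:res} and $D\le R^{-2s}$. Every family $\mathcal J$ with $\rho\ge1/R$ satisfies
\[
A\lessapprox\rho^{a-s}\,\nu\Big(\bigcup_{J\in\mathcal J}B_J\Big)+(R\rho)^{-2s}.
\]
\end{lemma}

\begin{proof}
We have $\langle f,h\rangle=\sum_j\alpha_j|\omega_j|V(\theta_j)$ and $|\alpha_j||\omega_j|\le\alpha_j^2+(|\omega_j|^2-\alpha_j^2)_+$. Lemma~\ref{lem:rough} and \eqref{eq:res} therefore give
\[
A\rho^{s-a}\lessapprox\langle f^*,h\rangle\lessapprox\nu\big(\textstyle\bigcup B_J\big)+R^{-2s}+R^{-s}A^{1/2}\rho^{-a}.
\]
Multiply by $\rho^{a-s}$. The last term becomes $A^{1/2}(R\rho)^{-s}$, and Young's inequality concludes.
\end{proof}

Taking all cells of size $\rho\asymp R^{-1+C\delta}$, we find for large $R$ that
\begin{equation}\label{eq:minnorm}
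M\ge\nu(\Sp^d)\gtrapprox R^{a-s}.
\end{equation}

\subsection{Bias of the frozen kernel}\label{sec:bias}

Define $\B(\psi)=\inf_G\big(\|\psi-G\|^2+\gamma\|G\|_\Theta^2\big)$. This is a quadratic form, with $0\le\B(\psi)\le\|\psi\|^2$. We show that every admissible task satisfies
\begin{equation}\label{eq:bias}
\E\,\B(\tilde f)\lessapprox q^{-2s}.
\end{equation}

\paragraph{A partition adapted to the neurons}
Call a cell $I$ of $\Sp^k$ \emph{light} if $\nu(B_I)<\gamma/r_I$. For $r\ge1/q$, let $A_r$ be the total measure of the light cells of size $r$. Apply Lemma~\ref{lem:mass} to their descendants of size $\rho=qr/R$. There are $O(A_rr^{-k})$ light cells, so
\[
A_r\lessapprox A_r(qr)^{a-s-k-1}+(qr)^{-2s}\le A_r(qr)^{-s}+(qr)^{-2s}.
\]
Inserting $A_r\le1$ and iterating once gives $A_r\lessapprox(qr)^{-2s}$.

If a cell of size one is light, then $1\lessapprox q^{-2s}$ and \eqref{eq:bias} is trivial. Otherwise, start from the cells of size one. Split a cell whenever its size exceeds $1/q$ and none of its children is light. We call the final cells \emph{leaves}. No leaf is light, and each leaf larger than $1/q$ has a light child. Summing over the $O(\log 2q)$ generations,
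\begin{equation}\label{eq:leaves}
\sum_{I\ \mathrm{leaf}}r_I^{k+2s}\lessapprox q^{-2s}.
\end{equation}

\paragraph{Moving features onto the neurons}
The next lemma replaces ideal features $\phi_u$, $u\in\Sp^k$, by those of nearby neurons.

\begin{lemma}\label{lem:move}
Consider leaves $I$ of size at most $t$ that lie in one ball of radius $O(t)$. Let $v_I$ be a vector measure of total variation $w_I$ on the closure of $I$. Then $\psi=\sum_I\int\phi_u\cdot dv_I(u)$ satisfies
\[
\B(\psi)\lessapprox t^{k-1}\sum_Ir_I^{2-k}w_I^2 .
\]
\end{lemma}

\begin{proof}
On each $B_I$, choose among $\pm\theta$ the representative nearest to $u_I$. Let $c_I=\int dv_I$ and
\[
G=\sum_I\frac1{\nu(B_I)}\int_{B_I}c_I\cdot\phi_\theta\,d\nu(\theta).
\]
A function $\int c(\theta)\cdot\phi_\theta\,d\nu$ has squared RKHS norm at most $\int|c|^2d\nu$. The sets $B_I$ overlap $O(\log2q)$ times and no leaf is light. Hence
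\[
\gamma\|G\|_\Theta^2\lessapprox\gamma\sum_I\frac{w_I^2}{\nu(B_I)}\le\sum_Ir_Iw_I^2 ,
\]
which is within the claimed bound.

Outside the slab $S_I=\{x:|u_I\cdot x|\le Cr_I\}$, all the features $\phi_\theta$ with $\theta\in B_I$ coincide. Thus $|\psi-G|\le2\sum_Iw_I\mathbf 1_{S_I}$. Since $d\ge3$, the two-dimensional projections of $x$ have bounded density, and so
\[
\mathbb P(S_I\cap S_J)\lesssim\frac{r_Ir_J}{d_{IJ}},\qquad d_{IJ}=r_I+r_J+\dist(u_I,u_J).
\]
The leaves are disjoint, so integrating over the ball gives
\[
\sum_J\frac{r_J^k}{d_{IJ}}\lesssim\int\frac{du}{r_I+\dist(u,u_I)}\lessapprox t^{k-1}.
\]
With $z_I=w_Ir_I^{1-k}$ and $2z_Iz_J\le z_I^2+z_J^2$, we obtain
\[
\|\psi-G\|^2\lesssim\sum_{I,J}z_Iz_J\frac{r_I^kr_J^k}{d_{IJ}}\lessapprox t^{k-1}\sum_Iz_I^2r_I^k. \qedhere
\]
\end{proof}

\paragraph{The original task for $k=1$}
Let $z(\varphi)=(\cos\varphi,\sin\varphi)$ and write $x_\parallel=|x_\parallel|z(\varphi)$. Then $f^*(x)=\mathbf g(\varphi)\cdot x_\parallel$ with $\mathbf g(\varphi)=g(z(\varphi))z(\varphi)$. This vector function is H\"older of order $s-\delta$, and $\mathbf g(\varphi+\pi)=-\mathbf g(\varphi)$.

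Parametrize directions by $u(\varphi)=z(\varphi+\pi/2)$. The leaves become intervals $[\varphi_{j-1},\varphi_j]$ that tile $[\varphi_0,\varphi_0+\pi]$. Put
\[
\psi=\frac12\sum_j\big(\mathbf g(\varphi_j)-\mathbf g(\varphi_{j-1})\big)\cdot\phi_{u(\varphi_j)}.
\]
For $\varphi\in(\varphi_{i-1},\varphi_i)$ the sum telescopes to $\mathbf g(\varphi_{i-1})\cdot x_\parallel$. Hence $\|f^*-\psi\|^2\lessapprox\sum_Ir_I^{1+2s}$. Lemma~\ref{lem:move} with $t=1$ and $w_I\lessapprox r_I^s$ gives the same bound for $\B(\psi)$. With \eqref{eq:leaves}, this proves \eqref{eq:bias}.

\paragraph{An independent task for any $k$}
Fix a smooth $\chi\ge0$, supported in $[0,1]$ and equal to one near zero, and an integer $N\ge a$. For dyadic $t\le1$ and $u\in\Sp^k$, define on $\Sp^k$
\[
\chi_{t,u}=\chi\big(\dist(u,\cdot)/t\big),\qquad m_{t,u}=t^{-a-k/2}(t^2\Delta)^N\chi_{t,u},
\]
and let $\psi_{t,u}=Tm_{t,u}$. These functions have three properties.

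First, $\|\psi_{t,u}\|\asymp\|m_{t,u}\|_{H^{-a}(\Sp^k)}\lesssim1$.

Second, $m_{t,u}$ is the divergence of a tangent field $v$, supported within distance $t$ of $u$, with $|v|\lesssim t^{-k-1/2}$. Integration by parts gives $\psi_{t,u}=-\int v(u')\cdot\phi_{u'}\,du'$.

Third, by the Funk--Hecke formula, $\int m_{t,u}Y_{\ell m}=\hat m_t(\ell)Y_{\ell m}(u)$. A zonal harmonic of degree $\ell$ equal to one at its pole is at least $1/2$ within angle $1/(2\ell)$, by Bernstein's inequality. Hence $\hat m_t(\ell)^2\gtrsim t^{-3}$ for even $\ell$ with $1/4\le\ell t\le1/2$.

The coefficients of $\tilde f$ along the functions $TY_{\ell m}$ are centred, independent of each other and of $\B$, with variance $\asymp(1+\ell)^{3-2s}$. Since $\B$ is quadratic, the third property gives
\begin{equation}\label{eq:trace}
\E\,\B(\tilde f)\asymp\sum_{\ell,m}(1+\ell)^{3-2s}\B(TY_{\ell m})\lesssim\B(T1)+\sum_tt^{2s}\int_{\Sp^k}\B(\psi_{t,u})\,du .
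\end{equation}
As $T1=\int_{\Sp^k}u\cdot\phi_u\,du$, Lemma~\ref{lem:move} gives $\B(T1)\lessapprox\sum_Ir_I^{k+2}$.

The points $u$ within distance $t$ of a leaf larger than $t$ have measure $\lesssim\sum_{r_I>t}r_I^k$. For them we use $\B(\psi_{t,u})\lesssim1$. For the other points, Lemma~\ref{lem:move} with $w_I\lesssim t^{-k-1/2}r_I^k$ gives
\[
\B(\psi_{t,u})\lessapprox t^{-k}\sum_{I:\ \dist(u,I)\le t}r_I^k(r_I/t)^2 .
\]
Each leaf occurs in this sum for a set of $u$ of measure $O(t^k)$. Therefore
\[
\int\B(\psi_{t,u})\,du\lessapprox\sum_Ir_I^k\min\big(1,r_I^2/t^2\big).
\]
Since $s\le1$, we have $\sum_tt^{2s}\min(1,r_I^2/t^2)\lessapprox r_I^{2s}$. Now \eqref{eq:trace} and \eqref{eq:leaves} prove \eqref{eq:bias}.

\subsection{Variance of the frozen kernel}

Let $\mathcal L$ be the integral operator of $\Theta$ and $\N=\operatorname{tr}\mathcal L(\mathcal L+\gamma)^{-1}$. Note that $\Theta(x,x)/\gamma\le M/\gamma\le X$.

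\begin{lemma}\label{lem:dim}
$\N\lesssim\log(2X)\big[X^{k/(k+1)}+(X^d/\Lambda^{d-k})^{1/(d+1)}\big]$.
\end{lemma}

\begin{proof}
Let $Q=\min\big(X^{1/(k+1)},(X\Lambda^{d-k})^{1/(d+1)}\big)$ and $\tau=\min(1,\Lambda/Q)$. Write $x=(w_0u,w_\perp)$, with $u\in\Sp^k$ and $w=(w_0,w_\perp)$ in the half of $\Sp^{d-k}$ where $w_0\ge0$. Cut these two factors into pieces of diameter at most $1/Q$ and $\tau$. The functions that are linear on each product piece form a space $\mathcal V$ of dimension $\lesssim Q^k\tau^{k-d}\lesssim X/Q$.

In the closure of each piece choose a reference point $(u',w')$ with $w_0'$ maximal. After multiplication by $w_0/w_0'$, this point differs from $x$ by at most $1/Q$ in the informative directions and $2\tau/w_0$ in the others. So the sign of $\theta\cdot x$ can differ from its reference value only if
\[
|\theta\cdot x|\le1/Q+2|\theta_\perp|\tau/w_0 .
\]
Some informative direction is orthogonal to $\theta$, so $\mathbb P(|\theta\cdot x|\le z,\ w_0\le t)\lesssim zt$. Summing over dyadic $t\ge1/Q$, the displayed event has probability $\lesssim1/Q+|\theta_\perp|\tau\log2Q$.

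Freezing the signs at their reference values turns every feature of $\Theta$ into an element of $\mathcal V$. By Cauchy--Schwarz over the neurons, the trace of $\mathcal L$ on $\mathcal V^\perp$ is thus $\lesssim M/Q+(M/\Lambda)\tau\log2Q$. Splitting the trace that defines $\N$ between $\mathcal V$ and $\mathcal V^\perp$ gives $\N\lesssim(X/Q)\log2Q$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:any}]
What remains is the standard analysis of ridge regression \cite{hkz}. Let $\Phi$ be the feature map of $\Theta$, with population and empirical second moments $\Sigma$ and $\hat\Sigma$. Let $G=w\cdot\Phi$ attain $\B(\tilde f)$, and write $\hat G=\hat w\cdot\Phi$. Then
\[
\hat w-w=(\hat\Sigma+\gamma)^{-1}\Xi,\qquad \Xi=\frac1n\sum_i\big(y_i-G(x_i)\big)\Phi(x_i)-\gamma w .
\]
Given $\tilde f$, the vector $\Xi$ is centred and $\E|(\Sigma+\gamma)^{-1/2}\Xi|^2\le(\N+X\B(\tilde f))/n$.

By the operator Bernstein inequality, $\hat\Sigma+\gamma\succeq\frac12(\Sigma+\gamma)$ except with probability $O(ne^{-cn/X})$. When this holds, $\|\hat G-G\|\le2|(\Sigma+\gamma)^{-1/2}\Xi|$. In all cases $\|\hat G\|_\infty^2\le M\|\hat G\|_\Theta^2\le(X/n)\sum_iy_i^2$. Since $n/X\ge\log^2n$, the exceptional event contributes $O(1/n)$. Hence
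\[
\epsilon(n)\lesssim\E\,\B(\tilde f)+(\N+1)/n .
\]
Insert \eqref{eq:bias} and Lemma~\ref{lem:dim}, and take $\delta$ small.
\end{proof}

\section{Networks trained with weight decay}\label{sec:wd}

We now train a network of width at least $p+1$ on $p$ examples of $f^*$. A \emph{minimizer} means any global minimizer of
\[
\frac1{2p}\sum_{i=1}^p\big(y_i-f(x_i)\big)^2+\frac\lambda2M,\qquad\lambda>0 .
\]
We write $\|\cdot\|_p$ and $\langle\cdot,\cdot\rangle_p$ for the empirical $L^2$ norm and scalar product. By homogeneity and Carath\'eodory's theorem, a minimizer $\hat f$ has $D=0$ and $M=2\|\hat f\|_F$. It also minimizes the convex functional $\frac12\|y-f\|_p^2+\lambda\|f\|_F$ \cite{bach}.

\subsection{Learning curves}

Both theorems below hold for almost every teacher and every fixed $\eta>0$, with probability tending to one as $p\to\infty$.

\begin{theorem}\label{thm:opt}
Let $s>1/2$, $R=p^{1/(2s+k+7)}$ and $\lambda=R^{-s-a}$. Let $n=\lfloor p^t\rfloor$ with $0<t\le\frac{2s+k}{2s+k+7}$. Then every minimizer has $\Lambda\ge R^{1-\eta}$. On every admissible task, its frozen kernel with a suitable deterministic ridge satisfies
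\[
\epsilon(n)\le n^{-\frac{2s}{2s+k}+\eta}.
\]
\end{theorem}

To compare the kernel with the network at equal sample size, define
\[
d_3=\frac{d(k+3)}{d+3},\qquad
\beta_{\rm Net}=\frac{2s}{2s+d_3},\qquad
\beta_{\rm Frozen}=2s\min(r_1,r_2),
\]
\[
r_1=\frac{2d+9}{4s(d+3)+(2d+3)(k+3)},\qquad
\frac1{r_2}=2s+\frac{d(d+3)\,d_3+3(d+1)\,d_1}{d^2+6d+3}.
\]

\begin{theorem}\label{thm:beat}
Assume $2s(d+3)>3(k+3)$. Then $\beta_{\rm Frozen}>\beta_{\rm Net}$, and the following hold.
\begin{itemize}
\item[(a)] The infimum of $\|\hat f-f^*\|^2$, over all $\lambda>0$ and all minimizers, lies between $p^{-\beta_{\rm Net}-\eta}$ and $p^{-\beta_{\rm Net}+\eta}$.
\item[(b)] There are deterministic $\lambda$ and $\gamma$ for which the frozen kernel of every minimizer satisfies $\epsilon(p)\le p^{-\beta_{\rm Frozen}+\eta}$ on every admissible task.
\end{itemize}
\end{theorem}

For $k=1$, one can therefore train on half of the data, freeze the NTK and refit on the other half. This beats, by a power of $p$, every minimizer trained on all the data. For $k\ge2$, a kernel learned on an unrelated task beats every minimizer trained on the task itself.

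The gain at $n=p$ is small. For $d=10$, $k=1$ and $s=1$ the exponents are as follows.
\begin{center}
\begin{tabular}{ll}
\hline
Isotropic kernel, including the initial NTK & $\le1/6$\\
Network with the best weight decay & $13/33\approx0.394$\\
Frozen kernel, $n=p$ & $\ge29/72\approx0.403$\\
Frozen kernel, $n\le p^{3/10}$ & $\ge2/3$ (the optimal exponent)\\
\hline
\end{tabular}
\end{center}

From now on $\lessapprox$ hides $p^{C\delta}$, and all estimates hold with probability tending to one. Let $Z(v)=\langle\zeta,v\rangle_p$ be the correlation with the label noise. The following lemma is proved in Appendix~\ref{app:sample}.

\begin{lemma}\label{lem:sample}
Simultaneously for all $v,h$ of finite norm $\|\cdot\|_F$ and all $1\le Q\le p$,
\begin{align}
|Z(v)|&\lessapprox\sqrt{Q^d/p}\;\|v\|+Q^{-3/2}p^{-1/2}\|v\|_F,\label{eq:noise}\\
|\langle v,h\rangle_p-\langle v,h\rangle|&\lessapprox\frac{\|v\|\,\|h\|_F+\|v\|_F\|h\|}{\sqrt p}+\frac{\|v\|_F\|h\|_F}{p}.\label{eq:iso}
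\end{align}
In particular $\big|\|v\|_p-\|v\|\big|\lessapprox\|v\|_F/\sqrt p$.
\end{lemma}

For $\lambda=R^{-s-a}$, put $e=\hat f-f_R$. Markov's inequality gives $\|f^*-f_R\|_p\lessapprox R^{-s}$. Comparing the objective at $\hat f$ and at $f_R$, and using \eqref{eq:trunc}, we get
\begin{equation}\label{eq:basic}
\tfrac14\|e\|_p^2+\lambda\|e\|_F\le Z(e)+p^{C\delta}R^{-2s}.
\end{equation}

\subsection{Amplification effect: proof of Theorem~\ref{thm:opt}}

Here $\lambda\sqrt p=R^2$. By \eqref{eq:noise} with $Q=1$ and $\|e\|\le\|e\|_F$, the term $Z(e)$ in \eqref{eq:basic} can be absorbed. With Lemma~\ref{lem:sample} this gives $\|e\|_F\lessapprox R^{a-s}$ and $\|e\|\lessapprox R^{-s}$. Thus \eqref{eq:res} holds and $K\lessapprox1$. It remains to bound $\Lambda$.

Let $P$ be the orthogonal projection of $L^2(\Sp^d)$ on the $1$-homogeneous functions of $x_\parallel$. By homogeneity we may compute it with standard Gaussian inputs. For $u\in\Sp^k$ and $1$-homogeneous $v$,
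\[
Pv(u)=\frac{\E\big[|x_\parallel|^2\,v(u,x_\perp/|x_\parallel|)\big]}{\E|x_\parallel|^2}=\E\,v(u,x_\perp/\varrho),
\]
where $\varrho^2$ is an independent $\chi^2$ variable with $k+3$ degrees of freedom. Let $W$ be an independent standard Gaussian vector of $\mathbb R^{k+1}$ divided by $\varrho$, so that $\E|W|^2=1$. Then $P$ maps the neuron $|\theta\cdot x|$ to $\E|U\cdot x_\parallel|$, where $U=\theta_\parallel+|\theta_\perp|W$.

With a fixed positive probability, the component of $W$ along $\theta_\parallel$ exceeds $2$ (use any direction if $\theta_\parallel=0$). In that case $|U|\ge1+|\theta_\perp|$. Since $\E|U|^2=1$,
\[
1-\E|U|=\tfrac12\E(|U|-1)^2\ge c\,|\theta_\perp|^2 .
\]
So $P$ is a contraction for $\|\cdot\|_F$, and $\|P\hat f\|_F\le(1-c\Lambda^{-2})\|\hat f\|_F$.

Comparing the objective at $\hat f$ and at $P\hat f=f_R+Pe$ gives
\[
c\,\lambda\Lambda^{-2}\|\hat f\|_F\le\tfrac12\big(\|Pe\|_p^2-\|e\|_p^2\big)+\langle f^*-f_R,\,e-Pe\rangle_p+Z(e-Pe).
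\]
Each term on the right is $\lessapprox R^{a-s}/\sqrt p$. For the first, use $\|Pe\|\le\|e\|$ and \eqref{eq:iso}. For the third, use \eqref{eq:noise}. The second has population value zero. By symmetrization and contraction, the empirical and population correlations of $f^*-f_R$ with $|\theta\cdot x|$ differ by $\lessapprox p^{-1/2}$, uniformly in $\theta$, which gives the bound.

Together with \eqref{eq:minnorm}, this yields $\Lambda^2\gtrapprox\lambda\sqrt p=R^2$. Now apply the proof of Theorem~\ref{thm:any} with $q=n^{1/(2s+k)}\le R$. Its sample size condition holds because $s>1/2$, and both terms in the bracket are $\lessapprox q^k$. \qed

\subsection{An overfitted network has a better kernel: proof of Theorem~\ref{thm:beat}}\label{sec:overfit}

Let $R_*=p^{1/(2s+d_3)}$. For $R=p^r\ge R_*$, define
\[
\lambda=R^{-s-a},\qquad Q=(\lambda\sqrt p)^{-2/3},\qquad
K_R=\frac{Q^dR^{2s}}p=\Big(\frac{R^{2s+d_3}}p\Big)^{\frac{d+3}3}\ge1 .
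\]
A direct computation shows that
\begin{equation}\label{eq:cond}
r<r_1\iff K_RR^a<\sqrt p,\qquad
r<r_2\iff(K_RR^{k+1})^{\frac d{d+1}}<pR^{-2s}.
\end{equation}
At $R=R_*$ we have $K_R=1$. The first inequality then reads $k+3<2s+d_3$, which is the hypothesis of the theorem. The second reads $d_1<d_3$, which holds because the hypothesis forces $k<d$. Hence $\beta_{\rm Frozen}>\beta_{\rm Net}$. Fix $r$ with $1/(2s+d_3)\le r<\min(r_1,r_2)$, and then take $\delta$ small.

\paragraph{Norm and error of the network}
Apply \eqref{eq:noise} with $p^{C\delta}Q$ in place of $Q$, where $C$ is so large that its second term contributes at most $\lambda\|e\|_F/2$. Then \eqref{eq:basic} and Lemma~\ref{lem:sample} give
\[
\|e\|_p^2+\lambda\|e\|_F\lessapprox R^{-2s}+\sqrt{K_R}\,R^{-s}\big(\|e\|_p+\|e\|_F/\sqrt p\big).
\]
By \eqref{eq:cond}, the coefficient of $\|e\|_F$ on the right is smaller than $\lambda$ by a power of $p$. We conclude that
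\begin{equation}\label{eq:net}
\|e\|_F\lessapprox K_RR^{a-s},\qquad\|e\|\lessapprox\sqrt{K_R}\,R^{-s}.
\end{equation}
The case $R=R_*$ proves the upper bound in (a). The lower bound is proved in Appendix~\ref{app:lower}.

\paragraph{The network is accurate on probes}
For $R>R_*$ the network fits more of the noise, and by (a) its test error exceeds $R^{-2s}$. We show that it nevertheless satisfies \eqref{eq:res}.

Let $h$ be a probe with $\rho\ge1/R$. By \eqref{eq:probe}, $\|h\|_F\lesssim R^a|h|_*$, and so $\|h\|_p\lessapprox|h|_*$ by Lemma~\ref{lem:sample}. Optimality of $\hat f$ gives
\[
|\langle\zeta+f^*-f_R-e,\,h\rangle_p|\le\lambda\|h\|_F\lesssim R^{-s}|h|_* .
\]
These probes span a space of dimension $O(R^k)$ that does not depend on the noise. Projecting the noise on it gives
\[
|Z(h)|\lessapprox\sqrt{R^k/p}\,\|h\|_p\lessapprox R^{-s}|h|_*,
\]
because $R^{k+2s}\le R^{2a}\le p$. The term $f^*-f_R$ contributes $\lessapprox R^{-s}|h|_*$ by Cauchy--Schwarz. Hence $|\langle e,h\rangle_p|\lessapprox R^{-s}|h|_*$. By \eqref{eq:iso}, \eqref{eq:net} and \eqref{eq:cond},
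\[
|\langle e,h\rangle_p-\langle e,h\rangle|\lessapprox\Big(\frac{K_RR^a}{\sqrt p}+\frac{K_RR^{2a}}p\Big)R^{-s}|h|_*\lesssim R^{-s}|h|_* .
\]
With \eqref{eq:trunc}, this proves \eqref{eq:res}.

\paragraph{Error of the kernel}
The proof of Theorem~\ref{thm:any} now applies with $q=R$, $n=p$ and $K\lessapprox K_R$. Its sample size condition holds because $K_RR^{k+1}\le(K_RR^a)^2$ is polynomially smaller than $p$. Using $\Lambda\ge1$ and \eqref{eq:cond},
\[
\epsilon(p)\lessapprox R^{-2s}+(K_RR^{k+1})^{\frac d{d+1}}/p\lesssim R^{-2s}.
\]
Taking $r$ close to $\min(r_1,r_2)$ proves (b). \qed

\section{Conclusion}

For rough Gaussian teachers with linear invariants, an accurate and nearly balanced shallow network of moderate norm must have an improved tangent kernel, however it was trained. The kernel can also do more than the network. The derivatives with respect to the first layer are discontinuous features, and they represent a rough function more cheaply than the neurons do. In the regime of Theorem~\ref{thm:beat}, the uninformative directions cost the network $3(d-k)/(d+3)$ dimensions. At minimal norm they cost its kernel at most $(d-k)/(d+1)$, down to the network's own error. This margin lets the kernel of a slightly overfitted network overtake every minimizer.

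Several questions remain. We have not proved that gradient descent reaches the accuracy and norm assumed in Theorem~\ref{thm:any}. For $k\ge2$ our bounds concern an independent task, because \eqref{eq:trace} needs the neurons to be independent of the function being refitted. We do not know whether $\beta_{\rm Frozen}$ is sharp. Finally, the experiments of \cite{source} use noiseless classification and also deep convolutional networks, which our proofs do not cover.

\appendix

\section{Benchmarks: proof of Proposition~\ref{prop:base}}\label{app:base}

We use the bound of \cite{opper}. Suppose that a Gaussian prior has variances $c_j$ along orthonormal functions. Reveal all but finitely many coefficients, and apply Jensen's inequality to the trace of the posterior covariance. This shows that the Bayes error is at least $\sum_j(c_j^{-1}+n)^{-1}$.

(a) For the teacher, $\asymp L^k$ of these variances are $\gtrsim L^{-2s-k}$. Take $L=n^{1/(2s+k)}$.

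(b) Rotating the teacher at random leaves the error unchanged. The estimator is linear, so its error depends only on the covariance of the rotated teacher. It is therefore at least the Bayes error of the isotropic Gaussian prior with that covariance.

By \eqref{eq:var}, the variance $c_\ell$ at even degree $\ell$ is comparable to $(1+\ell)^{-d-3}$ times the average of $\|Y\|^2_{H^{3/2-s}(\Sp^k)}$ over an orthonormal basis of degree $\ell$ on $\Sp^d$. By the addition theorem, the averages of $\|Y\|^2_{L^2(\Sp^k)}$ and $\|\nabla_{\Sp^k}Y\|^2_{L^2(\Sp^k)}$ are $1$ and $\frac kd\ell(\ell+d-1)$. The restrictions to $\Sp^k$ have degree at most $\ell$, so a fixed fraction of their energy lies at degrees $\asymp\ell$. Hence $c_\ell\asymp(1+\ell)^{-2s-d}$, and we conclude as in (a).

(c) Let $\mathcal K_R$ be the multiplier $\chi(\ell/R)$, with $0\le\chi\le1$ and $\chi=1$ on $[0,1]$, and put $m=\mathcal K_R\mu^*$. Then $Tm=\mathcal K_Rf^*$, and the bound on $c_\ell$ gives $\E\|Tm-f^*\|^2\lesssim R^{-2s}$. By \eqref{eq:var} and \eqref{eq:loc}, each value $m(\theta)$ is Gaussian with variance $\lesssim R^{3-2s}R^{2d-k}$. As $m$ has degree at most $2R$, its supremum is controlled by $O(R^d)$ of its values. Borel--Cantelli along dyadic $R$ gives
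\[
\|Tm-f^*\|\lessapprox R^{-s},\qquad\|m\|_\infty\lessapprox R^{a-s+d-k}.
\]
Take neurons with $|\omega|=1$ and $\alpha=\pm1$, with densities $(\|m\|_\infty\pm m)/2$ on $\Sp^d$. They represent $Tm$. The NTK does not see the sign of $\alpha$, and the total density is uniform. \qed

\section{Sampling: proof of Lemma~\ref{lem:sample}}\label{app:sample}

\paragraph{Noise}
It suffices to treat dyadic $Q$. Let $\Pi$ be the $L^2$ projection on the even functions that are linear on each of the two antipodal halves of every cell of $\Sp^d$ of size $1/Q$. In the coordinates of a face, a linear function is an affine function times a fixed smooth positive weight. So $\Pi$ is bounded on $L^\infty$, uniformly in $Q$.

The quantity $\sup_vZ(\Pi v)^2/\|v\|^2$ has expectation $\operatorname{rank}(\Pi)/p\lesssim Q^d/p$. Markov's inequality gives the first term of \eqref{eq:noise}.

For $\sigma_\theta=|\theta\cdot x|$, the function $\sigma_\theta-\Pi\sigma_\theta$ is $O(1/Q)$ and vanishes outside a slab of width $O(1/Q)$. For any fixed $C$, this slab contains $O(p/Q+\log p)$ examples with probability $1-p^{-C}$. Given such inputs, $Z(\sigma_\theta-\Pi\sigma_\theta)$ is Gaussian with variance $O(Q^{-3}p^{-1}\log p)$. The map $\theta\mapsto\sigma_\theta-\Pi\sigma_\theta$ is Lipschitz into $L^\infty$. A union bound over a net of mesh $p^{-3}$ therefore gives
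\[
\sup_\theta|Z(\sigma_\theta-\Pi\sigma_\theta)|\lessapprox Q^{-3/2}p^{-1/2}.
\]
Integrating against a measure that represents $v$ proves \eqref{eq:noise}.

\paragraph{Scalar products}
By \cite[Theorem 1]{siegel}, for every probability measure $\mu$ on $\Sp^d$ there is a probability measure $\mu'$ on $N$ points with $\|T\mu-T\mu'\|_\infty\lesssim N^{-(d+3)/(2d)}$. Hence the unit ball of $\|\cdot\|_F$ has $L^\infty$ metric entropy $O(t^{-2d/(d+3)}\log(2/t))$ at scale $t$. The square root of this entropy is integrable.

We now argue as in \cite{rv}. For $\varepsilon\ge p^{-1/2}$, let
\[
S=\E\sup\big\{\,\big|\|v\|_p^2-\|v\|^2\big|\ :\ \|v\|_F\le1,\ \|v\|\le\varepsilon\big\}.
\]
We have $\|v^2-v'^2\|_p\le(\|v\|_p+\|v'\|_p)\|v-v'\|_\infty$. Symmetrization and Dudley's inequality thus give $S\lesssim p^{-1/2}(S+\varepsilon^2)^{1/2}$, so that $S\lesssim\varepsilon/\sqrt p$. Markov's inequality over dyadic $\varepsilon$ yields
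\[
\big|\|v\|_p^2-\|v\|^2\big|\lessapprox\|v\|/\sqrt p+1/p\qquad\text{whenever }\|v\|_F\le1 .
\]
Normalizing $\|v\|_F=\|h\|_F=1$ and polarizing gives \eqref{eq:iso}. \qed

\section{Lower bound for the network}\label{app:lower}

We prove the lower bound in Theorem~\ref{thm:beat}(a). Its hypothesis implies $d\ge4$. None of the events used below depends on $\lambda$.

\paragraph{An a priori bound on the norm}
Put a bump of height one at each example. Choose its radius dyadic, at most half the distance to the nearest other example, and comparable to the minimum of that distance and $p^{-1/d}$. The number $N_r$ of bumps of radius $r$ has $\E N_r\lesssim p^2r^d$. By \eqref{eq:bump}, the resulting interpolant of the labels has norm $\lesssim\max_i|y_i|\sum_r\sqrt{N_r}\,r^{-3/2}$. The sum has expectation $O(p^{b/d})$, and $\max_i|y_i|\lessapprox1$. No minimizer has a larger norm than an interpolant, so
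\begin{equation}\label{eq:apriori}
\|\hat f\|_F\lessapprox p^{b/d}.
\end{equation}

\paragraph{Fitting the noise}
Fix $\varsigma>0$, and let $Q$ be dyadic with $p^\varsigma\le Q^d\le p^{1-\varsigma}$. In each cell of $\Sp^d$ of size $1/Q$, place a bump equal to one on a ball of radius $\asymp1/Q$. By Chernoff's bound, each such ball contains $\asymp p/Q^d$ examples. Let $v_Q$ be the least squares fit of $\zeta$ by these bumps. Its $\asymp Q^d$ coefficients are independent Gaussians of variance $\asymp Q^d/p$. By $\chi^2$ concentration and \eqref{eq:bump}, simultaneously for all these $Q$,
\begin{equation}\label{eq:fit}
Z(v_Q)=\|v_Q\|_p^2\asymp Q^d/p,\qquad\|v_Q\|_F\lesssim Q^b\sqrt{Q^d/p}.
\end{equation}

\paragraph{Comparison}
Define $Q_*$ by $Q_*^b=R_*^a$. Then $Q_*^d/p=R_*^{-2s}$ and $R_*^{a-s}=Q_*^b\sqrt{Q_*^d/p}$. Suppose that some minimizer has $\|\hat f-f^*\|^2\le p^{-\eta}R_*^{-2s}$. Define $Q$ by $\|\hat f\|_F=Q^b\sqrt{Q^d/p}$.

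By \eqref{eq:minnorm} with $R=p^{\eta/(2s)}R_*$, we have $Q\ge p^cQ_*$ for some $c=c(\eta)>0$. By \eqref{eq:apriori}, $Q^d\lessapprox p$. Choose $\kappa$ small compared with $c$, and then $\delta$ small compared with $\kappa$. Let $Q_-\asymp p^{-\kappa/d}Q$ be dyadic, and let $Q_+=p^\kappa Q$.

Up to an additive constant, the training loss is
\[
\mathcal E(f)=\tfrac12\|f-f^*\|_p^2-Z(f-f_{R_*}).
\]
By \eqref{eq:trunc} and \eqref{eq:fit}, the competitor $f_1=f_{R_*}+v_{Q_-}$ has $\|f_1\|_F<\|\hat f\|_F$. Also $\|f_{R_*}-f^*\|_p=o(\|v_{Q_-}\|_p)$, so
\[
-\mathcal E(f_1)\ge\tfrac14\|v_{Q_-}\|_p^2\gtrsim p^{-\kappa}\,Q^d/p .
\]
On the other hand $\|\hat f-f_{R_*}\|\lessapprox\sqrt{Q_*^d/p}$, and \eqref{eq:noise} at $Q_+$ gives
\[
-\mathcal E(\hat f)\le Z(\hat f-f_{R_*})\lessapprox\big(p^{(\kappa-c)d/2}+p^{-3\kappa/2}\big)\,Q^d/p .
\]
For large $p$, the function $f_1$ thus has both a smaller loss and a smaller norm than $\hat f$. This contradicts minimality. \qed

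\end{document}
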